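# The Exact Convergence Factor of Conjugate Gradient Algorithms without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a wrong initial direction or an inexact line search, the conjugate gradient method normally converges only linearly, even for a convex quadratic function. We find the rate of this convergence. Let $A$ be the Hessian, and let $S_k$ be the reflection that reverses the search direction and fixes the vectors orthogonal to the gradient. With exact line searches, the eigenvalues of $S_k^TAS_k$ are constant after at most two iterations. Together with the eigenvalues of $A$, they are the end points of a union $E$ of intervals. The method terminates if and only if $E$ is empty. Otherwise the error lies between two constant multiples of $r^k$, where $-\log r$ is the value at the origin of the Green function of $E$.

The formula for $r$ extends to sequences converging to a nondegenerate minimizer of a function with a Lipschitz Hessian. It covers exact minimization in two-dimensional subspaces, and the Fletcher-Reeves and Dai-Yuan methods with summable line search errors. It also covers the Polak-Ribière-Polyak, Hestenes-Stiefel and Stoer-Yuan methods with such errors, provided that the ratios of successive gradient norms stay away from zero. With exact searches and a steepest descent start, the factors of the Fletcher-Reeves method and of exact subspace minimization tend to zero as the starting point approaches the solution. We show that the factor of the Polak-Ribière-Polyak method can tend instead to its worst possible value.

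**Key words:** unconstrained optimization, conjugate gradient, subspace, rate of convergence, Green function.

**Running title:** Convergence factor of conjugate gradients.

## 1. Introduction

We consider the problem

$$\min_{x\in\Re^n} f(x) \tag{1.1}$$

and iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k , \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and $g_k^Td_k<0$. We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $f_k=f(x_k)$. All norms are Euclidean. The error of the $k$-th line search is measured by

$$\varepsilon_k=g_{k+1}^Td_k/g_k^Td_k . \tag{1.3}$$

The choices

$$\beta_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \frac{g_{k+1}^Ty_k}{d_k^Ty_k} \tag{1.4}$$

are due to Fletcher and Reeves [7] (FR), Dai and Yuan [4] (DY), Polak and Ribière [14] and Polyak [15] (PRP), and Hestenes and Stiefel [9] (HS), respectively.

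Stoer and Yuan [19] observed that conjugate directions cannot repair the error of an earlier line search. They therefore minimize a quadratic model on $\mathrm{span}\{g_{k+1},s_k\}$. Their direction (SY) is a positive multiple of

$$(g_{k+1}^Ty_k\,g_{k+1}^Ts_k-s_k^Ty_k\|g_{k+1}\|^2)\,g_{k+1}+(g_{k+1}^Ty_k\|g_{k+1}\|^2-\rho_k\,g_{k+1}^Ts_k)\,s_k , \tag{1.5}$$

where $\rho_k>(g_{k+1}^Ty_k)^2/s_k^Ty_k$ estimates the curvature along $g_{k+1}$. It is parallel to the HS direction when $\varepsilon_k=0$. If $f$ itself is minimized on $x_{k+1}+\mathrm{span}\{g_{k+1},s_k\}$, one obtains the method of Miele and Cantrell [11], which we call the *plane method*.

For a strictly convex quadratic function, all these methods terminate if $d_1=-g_1$ and all searches are exact. For general functions, restarting every $n$ iterations gives $n$-step quadratic convergence (see Cohen [2]). Without restarts, however, a method reaches the region where $f$ is nearly quadratic with a direction other than the steepest descent direction. Its final speed is therefore governed by the quadratic case with an arbitrary $d_1$. The same case arises after one inexact line search.

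Crowder and Wolfe [3] showed by an example that the convergence may then be only linear. Powell [10] proved that either termination or linear convergence always occurs, and studied the starts that give termination. Yuan [22] continued this analysis and gave an upper bound for the rate. These results do not say what the rate is for a given start, nor that the limit

$$r=\lim_{k\to\infty}\|x_k-x^*\|^{1/k} \tag{1.6}$$

exists. We call this limit the *convergence factor*.

Recent work concerns the worst case over a class of functions with condition number $\kappa$. Das Gupta, Freund, Sun and Taylor [5] give such bounds for FR and PRP. Kuruzov, Dorofeev and Gasnikov [10] show that the plane method can be as slow as $1-O(1/\kappa)$ per iteration, even for a smooth function that is quadratic near its minimizer.

In this paper we determine the factor (1.6). Section 2 treats quadratic functions, for every start and every dimension. Section 3 treats general functions and inexact line searches whose errors are summable. Section 4 compares the methods when they are started near the solution.

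Two ideas are borrowed from other subjects. The first is the isospectral rank two perturbation, which Moser [12] and Moser and Veselov [13] used for geodesics and billiards on ellipsoids. Indeed, our iteration (2.2) becomes the billiard map when $\omega=2$. The second is the use of hyperelliptic functions for three term recurrences, as in the theory of orthogonal polynomials on several intervals and of finite gap Jacobi operators (see [20], [21]). Green functions are a familiar tool for estimating the speed of Krylov methods [6], and Greenbaum [8] modelled rounding errors by replacing eigenvalues with small intervals. Here the intervals are given explicitly by the start, and they give the rate exactly.

## 2. The Convergence Factor for Quadratic Functions

In this section $f(x)=\frac12x^TAx$, where $A$ is symmetric and positive definite. Its extreme eigenvalues are $\mu$ and $L$, and $\kappa=L/\mu$. We scale the search directions by

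$$v_k=-d_k/g_k^Td_k,\qquad\text{so that}\qquad g_k^Tv_k=-1 . \tag{2.1}$$

Suppose that every step is $\omega$ times the exact step, where $\omega\in(0,2)$ is fixed, and that the DY formula is used. Then $y_k^Tv_k=\omega$, and (1.2) becomes

$$\begin{aligned} x_{k+1}&=x_k+t_kv_k, & t_k&=\omega/v_k^TAv_k,\\ v_{k+1}&=v_k-\sigma_kg_{k+1}, & \sigma_k&=\omega/\|g_{k+1}\|^2 . \end{aligned} \tag{2.2}$$

The case $\omega=1$ contains all the methods of Section 1 with exact searches. Indeed, exact searches give $d_k^Ty_k=\|g_k\|^2$ for $k\ge2$. Hence FR agrees with DY, and PRP with HS, for $k\geq2$. An HS step gives $d_{k+1}^TAd_k=0$. Then $g_{k+2}$ is orthogonal to $d_k$ and $d_{k+1}$, so that HS agrees with the plane method and $g_{k+2}^Tg_{k+1}=0$. The next HS parameter is therefore the DY parameter. Thus each method satisfies (2.2) for $k\ge3$, whatever the descent direction $d_1$ is. If finitely many searches are inexact, we count the iterations from after the last of them. It is therefore sufficient to study (2.2) for an arbitrary pair $(g_1,v_1)$ with $g_1^Tv_1=-1$.

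Define

$$S_k=I+\frac2\omega v_kg_k^T,\qquad B_k=S_k^TAS_k . \tag{2.3}$$

Because $\det S_k=1-2/\omega\neq0$, the matrix $B_k$ is positive definite. For $\omega=1$, $S_k$ is the reflection described in the abstract.

**Lemma 2.1** *The eigenvalues of $B_k$ are independent of $k$ for as long as $g_k\ne0$.*

**Proof** Let

$$K_k=I-\frac{2v_ky_k^T}{y_k^Tv_k},\qquad H_{k+1}=I-\frac{2g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2} . \tag{2.4}$$

The matrix $H_{k+1}$ is orthogonal. Since $y_k=t_kAv_k$, we have $K_k^TAK_k=A$. From $K_kv_k=-v_k$ and $y_k^Tv_k=\omega$ it follows that

$$K_kS_k=I-\frac2\omega v_kg_{k+1}^T,\qquad K_kS_kH_{k+1}=H_{k+1}+\frac2\omega v_kg_{k+1}^T=S_{k+1} . \tag{2.5}$$

Hence $B_{k+1}=H_{k+1}B_kH_{k+1}$. QED

Let $\xi_1\le\xi_2\le\dots\le\xi_{2n}$ be the eigenvalues of $A$ and $B_1$ taken together, with their multiplicities. We define

$$E=\bigcup_{j:\ \xi_{2j-1}<\xi_{2j}}[\xi_{2j-1},\xi_{2j}]\ \subset(0,\infty) . \tag{2.6}$$

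Let $\Omega$ be the complement of $E$ in the extended complex plane. If $E$ is not empty, let $G(z,\zeta)$ be the Green function of $\Omega$, extended by zero on $E$, and put

$$r(E)=\exp(-G(0,\infty))\in(0,1) . \tag{2.7}$$

We also put $r(\emptyset)=0$.

We use the standard properties of Green functions (see [18]). In particular, $r(E)$ increases with $E$, and $r([a,b])=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. If the components of $E$, in increasing order, are $[a_j,b_j]$, $j=1,\dots,l$, then (see [21])

$$-\log r(E)=\int_0^{a_1}\frac{|p(z)|\,dz}{\sqrt{\prod_j|(z-a_j)(z-b_j)|}} . \tag{2.8}$$

Here $p$ is the monic polynomial of degree $l-1$ for which the same integrand, with $p$ in place of $|p|$, has integral zero over every gap $[b_j,a_{j+1}]$.

Our main result is as follows.

**Theorem 2.2** *Let $\omega\in(0,2)$ and $g_1^Tv_1=-1$, and let $\{x_k\}$ be generated by (2.2).*

*(i) The following statements are equivalent: the iteration terminates; $B_1$ and $A$ have the same eigenvalues; $E$ is empty. When they hold, the solution is found in at most $n$ steps.*

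*(ii) If $E$ is not empty, then for all $k$*

$$\left|\log\frac{f_k}{f_1}-2(k-1)\log r(E)\right|\le C_E:=2(n-1)\max_{\mu\le\zeta\le L}G(0,\zeta) . \tag{2.9}$$

*In particular, the convergence factor exists and equals $r(E)$.*

**Proof** We first obtain a linear recurrence for a $2\times2$ matrix function. We then factorize this function and apply the maximum principle.

Let $R=(A-zI)^{-1}$, and define the rational functions

$$U_k=g_k^TRg_k,\quad W_k=g_k^TARv_k+\frac\omega2,\quad V_k=z\,v_k^TARv_k,\quad M_k=\begin{pmatrix}U_k&W_k\\W_k&V_k\end{pmatrix}. \tag{2.10}$$

The identity $AR=I+zR$ gives $v_k^TA^2Rv_k=v_k^TAv_k+V_k$. From $g_{k+1}=g_k+t_kAv_k$ and $t_kv_k^TAv_k=\omega$ we obtain

$$U_{k+1}=U_k+2t_kW_k+t_k^2V_k,\qquad \hat W_k:=g_{k+1}^TARv_k-\frac\omega2=W_k+t_kV_k . \tag{2.11}$$

If $g_{k+1}\neq0$, then $\sigma_kg_{k+1}^TARg_{k+1}=\omega+\sigma_kzU_{k+1}$, and the second line of (2.2) gives

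$$W_{k+1}=\hat W_k-\sigma_kzU_{k+1},\qquad V_{k+1}=V_k-2\sigma_kz\hat W_k+\sigma_k^2z^2U_{k+1} . \tag{2.12}$$

These relations can be written as

$$M_{k+1}=T_kM_kT_k^T,\qquad T_k(z)=\begin{pmatrix}1&0\\-\sigma_kz&1\end{pmatrix}\begin{pmatrix}1&t_k\\0&1\end{pmatrix},\qquad\det T_k=1 . \tag{2.13}$$

Hence $\Delta=W_k^2-U_kV_k$ is independent of $k$. To identify it, write $B_1=A+ZQZ^T$, where

$$Z=(g_1,\ Av_1),\qquad Q=\begin{pmatrix}4v_1^TAv_1/\omega^2&2/\omega\\2/\omega&0\end{pmatrix},\qquad Q^{-1}=\begin{pmatrix}0&\omega/2\\\omega/2&-v_1^TAv_1\end{pmatrix}.$$

Then $Q^{-1}+Z^TRZ=M_1$, so that $\det(B_1-zI)=\det(A-zI)\det Q\det M_1$. Therefore

$$\Delta(z)=\frac{\omega^2}4\,\frac{\det(B_1-zI)}{\det(A-zI)} . \tag{2.14}$$

It follows that $\Delta=D^2$, where

$$D(z)=\frac\omega2\,\frac{\prod_{j=1}^n\sqrt{(z-\xi_{2j-1})(z-\xi_{2j})}}{\det(zI-A)} \tag{2.15}$$

and each square root is the branch that behaves like $z$ at infinity. The function $D$ is meromorphic in $\Omega$, and $D(\infty)=\omega/2$. It is positive on $(-\infty,0]$. Its boundary values on $E$ are purely imaginary, apart from finitely many points.

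Now define

$$\psi_1^\pm=\begin{pmatrix}1\\(W_1\pm D)/U_1\end{pmatrix},\qquad \psi_k^\pm=\begin{pmatrix}\phi_k^\pm\\\chi_k^\pm\end{pmatrix}=T_{k-1}\cdots T_1\psi_1^\pm . \tag{2.16}$$

The relations

$$M_k=\frac{U_1}2\left[\psi_k^+(\psi_k^-)^T+\psi_k^-(\psi_k^+)^T\right],\qquad \phi_k^-\chi_k^+-\phi_k^+\chi_k^-=\frac{2D}{U_1}$$

hold for $k=1$. By (2.13), they hold for every $k$ with $g_k\ne0$. They imply that

$$U_1\phi_k^+\phi_k^-=U_k,\qquad \frac{\phi_{k+1}^+}{\phi_k^+}=1+t_k\frac{\chi_k^+}{\phi_k^+}=1+t_k\frac{W_k+D}{U_k} . \tag{2.17}$$

Fix $k$ with $g_k\ne0$. The function $\Phi=\phi_k^-/\phi_k^+$ is meromorphic in $\Omega$, and it has the following four properties.

(a) *$\Phi$ has a zero of order exactly $2(k-1)$ at infinity.* As $z\to\infty$ we have $U_j\sim-\|g_j\|^2/z$ and $W_j+D\to\omega$. By (2.17), $\phi_k^+$ has a pole of order $k-1$ there, and $\phi_k^-$ has a zero of the same order.

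(b) *$\Phi$ has at most $2n-2$ other zeros and poles in $\Omega$, counted with multiplicity, and they lie in $[\mu,L]$.* The function $U_j$ has a nonzero imaginary part off the real axis, and it does not vanish for real $z\notin[\mu,L]$. Thus $\pi_j=\det(A-zI)U_j$ is a polynomial of degree $n-1$ with all its zeros in $[\mu,L]$. The entries of $T_j$ are polynomials, so (2.15) and (2.16) show that $\pi_1\phi_k^+$ and $\pi_1\phi_k^-$ are holomorphic in $\Omega\setminus\{\infty\}$. Their product is $\pi_1\pi_k$, and $\Phi$ is their quotient.

(c) *$|\Phi(z)|\to1$ as $z$ tends to any point $\xi\in E$.* At all but finitely many points of $E$, the boundary values of $\phi_k^+$ and $\phi_k^-$ are finite, nonzero and conjugate to each other. On either side of the real axis near $\xi$, $\Phi$ is a meromorphic function of $\sqrt{z-\xi}$. It therefore has a limit at $\xi$, possibly infinite. This limit has modulus one, because $|\Phi|=1$ on a segment of $E$ adjacent to $\xi$.

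(d) *$\Phi(0)=f_k/f_1$.* We have $V_1(0)=0$ and $W_1(0)=\omega/2-1<0$. Since $D(0)>0$, it follows that $D(0)=-W_1(0)$. Thus $\psi_1^+(0)=(1,0)^T$, and this vector is fixed by every $T_j(0)$. Hence $\phi_k^+(0)=1$, and (2.17) gives $\phi_k^-(0)=U_k(0)/U_1(0)=f_k/f_1$.

If $E$ is empty, then $\Phi$ is rational and has as many poles as zeros. By (a) and (b), $g_k\ne0$ implies $k\le n$. Next, if the iteration terminates with $g_{k+1}=0$, then (2.11) gives $\Delta=\hat W_k^2-U_{k+1}V_k=\omega^2/4$. By (2.14), $B_1$ and $A$ then have the same eigenvalues. This in turn makes $E$ empty, which proves (i).

Suppose that $E$ is not empty. Let $\zeta_i$ and $\zeta_i'$ be the finite zeros and poles of $\Phi$ in $\Omega$. The function

$$\log|\Phi(z)|+2(k-1)G(z,\infty)+\sum_iG(z,\zeta_i)-\sum_iG(z,\zeta_i')$$

extends to a harmonic function in $\Omega$. By (c), it tends to zero on $E$. Hence it vanishes identically. Setting $z=0$ and using (b) and (d), we obtain (2.9). QED

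Two simple cases can be checked directly. If $n=1$, the end points of $E$ are $A$ and $(2/\omega-1)^2A$, and $r(E)=|1-\omega|$. If $A=I$ and $\omega=1$, let $\theta$ be the angle between $v_1$ and $-g_1$. The extreme singular values of $S_1$ are $\sec\theta\pm\tan\theta$, and $r(E)=\sin\theta$. This agrees with Powell's observation [17] that FR can keep a bad angle for ever.

The next result shows how the factor depends on the size of the initial error.

**Corollary 2.3** *Let $\omega=1$.*

*(i) If $\theta$ is the angle between $v_1$ and $-g_1$, then*

$$r(E)\le\frac{\vartheta\sqrt\kappa-1}{\vartheta\sqrt\kappa+1},\qquad \vartheta=\frac{1+\sin\theta}{1-\sin\theta} . \tag{2.18}$$

*(ii) Let $A$ have $m$ distinct eigenvalues. If the ordered eigenvalues of $B_1$ and $A$ differ by at most $\delta\le1$, then $r(E)\le C\delta^{1/m}$, where $C$ depends only on $A$.*

*(iii) Let $A$ be diagonal with $n$ distinct eigenvalues $\lambda_j$. Let $g_1$ and $w$ be orthogonal vectors with no zero components, and let $d_1=-g_1+\delta w$. Then there are constants $c,C>0$ such that $c\delta^{1/n}\le r(E)\le C\delta^{1/n}$ for all small $\delta>0$.*

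**Proof** The squared singular values of $S_1$ lie in $[1/\vartheta,\vartheta]$. Hence $E\subset[\mu/\vartheta,L\vartheta]$, which gives (i).

In case (ii), suppose that a real number is further than $\delta$ from every eigenvalue of $A$. Then it has equally many eigenvalues of $A$ and of $B_1$ below it, so it is not in $E$. Thus the minimal polynomial $p$ of $A$ is $O(\delta)$ on $E$. If $E$ is not empty, the Bernstein-Walsh inequality $|p(0)|\le e^{mG(0,\infty)}\max_E|p|$ (see [18]) gives (ii).

In case (iii), let $H_1$ be defined as in (2.4). Then $S_1H_1=I-2\delta wg_1^T/\|g_1\|^2$, so the eigenvalues of $B_1$ are

$$\lambda_j\left(1-4\delta w_j(g_1)_j/\|g_1\|^2\right)+O(\delta^2).$$

The upper bound follows from (ii). Moreover, $E$ consists of $n$ intervals whose lengths are of exact order $\delta$. Let $p$ be the monic polynomial that vanishes at their midpoints. For a small constant $c'>0$, $p$ maps each of these intervals onto a set containing $[-c'\delta,c'\delta]$. Hence $E$ contains the whole complex preimage $E'=p^{-1}([-c'\delta,c'\delta])$. Since

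$$-\log r(E')=\frac1n\,\mathrm{arccosh}\frac{|p(0)|}{c'\delta},$$

the lower bound follows. QED

In the situation of (iii), a single error of size $\delta$ limits the method for ever to a reduction of order $\delta$ per $n$ iterations, on average.

The factor of FR can be arbitrarily close to one. For HS, PRP, SY and the plane method with exact searches, successive gradients become orthogonal, and this restricts $E$. Define

$$r_*=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}} . \tag{2.19}$$

**Theorem 2.4** *If $\omega=1$ and $g_2^Tg_1=0$, then $r(E)\le r_*$. For $A=\mathrm{diag}(\mu,\mu,L,L)$ with $\mu<L$, equality holds for a suitable start of this kind.*

**Proof** We may assume that the iteration does not terminate. If $g_{k+1}^Tg_k=0$, then

$$t_kv_k^TAv_{k+1}=y_k^T(v_k-\sigma_kg_{k+1})=0 .$$

Hence $g_{k+2}$ is orthogonal to $v_k$ and $v_{k+1}$, and so to $g_{k+1}$. By induction, these relations hold for all $k$. For $k\ge2$ we therefore have

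$$\frac{g_k^TAg_k}{\|g_k\|^4}=v_{k-1}^TAv_{k-1}+v_k^TAv_k=\frac1{2(f_{k-1}-f_k)}+\frac1{2(f_k-f_{k+1})} .$$

Multiply by $g_k^TA^{-1}g_k=2f_k$, and put $\tau_k=f_k/(f_k-f_{k+1})$. The Kantorovich inequality gives $\tau_{k-1}+\tau_k\le1+(\kappa+1)^2/(4\kappa)$. Because $\log(1-1/\tau)$ is increasing and concave,

$$f_{k+1}/f_{k-1}=(1-1/\tau_{k-1})(1-1/\tau_k)\le r_*^4 .$$

Thus $r(E)\le r_*$.

For the example, identify $\Re^4$ with $\mathbb C^2$, on which $A$ acts as $\mathrm{diag}(\lambda_1,\lambda_2)=\mathrm{diag}(\mu,L)$. Let $\lambda_a$ and $\lambda_h$ be the arithmetic and harmonic means of $\mu$ and $L$, and put

$$\alpha=\frac2{\lambda_a+\lambda_h},\qquad \beta=\frac{\lambda_a-\lambda_h}{\lambda_a+\lambda_h}=r_*^2 .$$

Since $\lambda_h^2<\mu L$, the equation $\zeta^2-\alpha(\lambda_a-\lambda_j)\zeta+\beta=0$ has a nonreal root $\zeta_j$. It satisfies $|\zeta_j|=r_*$ and $\mathrm{Re}\,\zeta_j=\alpha(\lambda_a-\lambda_j)/2$. Define

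$$(g_k)_j=\zeta_j^{k-1},\qquad (d_k)_j=\zeta_j^{k-1}\,\frac{\zeta_j-1}{\alpha\lambda_j},\qquad j=1,2 . \tag{2.20}$$

Because $\alpha\lambda_a=1+\beta$, we have $g_{k+1}=g_k+\alpha Ad_k$ and $d_{k+1}=-g_{k+1}+\beta d_k$. In the real inner product,

$$g_2^Tg_1=0,\qquad g_1^Td_1=-\sum_j\frac{\lambda_j+\lambda_h}{2\lambda_j}=-\|g_1\|^2,\qquad g_2^Td_1=\sum_j\frac{\lambda_j-\lambda_h}{2\lambda_j}=0 .$$

The same relations hold for every $k$, as $|\zeta_1|=|\zeta_2|$. Hence the searches are exact, all four formulae (1.4) give the value $\beta$, and the factor is $r_*$. QED

The number $r_*=1-4/\kappa+O(\kappa^{-2})$ is the Chebyshev bound for the conjugate gradient method restarted every two steps. The same bound appears in Bello-Cruz's analysis [1] of a related plane search, and the order $1-O(1/\kappa)$ of the worst case is known from [10]. We need the exact value in Section 4.

## 3. Convergence Analysis for General Functions

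From now on $f$ is twice continuously differentiable near a stationary point $x^*$, the matrix $A=\nabla^2f(x^*)$ is positive definite, and

$$\|\nabla^2f(x)-A\|=O(\|x-x^*\|) . \tag{3.1}$$

We take $x^*=0$ and $f(x^*)=0$. The quantities $v_k$, $S_k$ and $B_k$ are still defined by (2.1) and (2.3), and $t_k$ is defined by $s_k=t_kv_k$. We have $y_k=A_ks_k$, where $A_k$ is the mean of the Hessian along the step. Put

$$q_k=\|g_k\|\,\|v_k\|\ge1,\qquad \eta_k=\|x_k\|+\|x_{k+1}\| , \tag{3.2}$$

so that $A_k=A+O(\eta_k)$. The departure of an iteration from (2.2) is measured by

$$u_k=v_{k+1}-v_k+\frac{\omega g_{k+1}}{\|g_{k+1}\|^2},\qquad e_k=|y_k^Tv_k-\omega|+\frac{\|g_{k+1}\|\,\|u_k\|}{q_k} . \tag{3.3}$$

The letters $c$ and $C$ denote positive constants independent of $k$. The notation $a_k\asymp b_k$ means $ca_k\le b_k\le Ca_k$.

**Theorem 3.1** *Assume (3.1). Let $\{x_k\}$ be an infinite sequence, generated along descent directions, that converges to $x^*$. Assume that $\sum e_k<\infty$ for some $\omega\in(0,2)$. Then the ordered eigenvalues of $B_k$ converge to positive limits. If $E$ is formed as in (2.6) from these limits and the eigenvalues of $A$, then*

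$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=r(E)<1 . \tag{3.4}$$

**Proof** The following estimates hold whenever $\eta_k$ and $|y_k^Tv_k-\omega|$ are small, and hence for all large $k$. We have $f_k\asymp\|x_k\|^2\asymp\|g_k\|^2$. Since $y_k^Tv_k=t_kv_k^TA_kv_k$,

$$t_k\|v_k\|^2\asymp1,\qquad\|y_k\|\,\|v_k\|\le C,\qquad\|g_{k+1}\|\le C\|g_k\| . \tag{3.5}$$

Taylor's formula gives

$$f_k-f_{k+1}=t_k\left[1-\tfrac12y_k^Tv_k+O(\eta_k)\right]\ge cf_k/q_k^2 . \tag{3.6}$$

In particular, $f_k$ decreases and $\eta_k\le C\sqrt{f_k}$.

We first show that $q_k$ is bounded and that $\sum\eta_k<\infty$. Let

$$F(x,v)=(2-\omega)x^Tv+2f(x)\|v\|^2,\qquad F_k=F(x_k,v_k) .$$

The vector $\hat v=v_k-\omega g_{k+1}/\|g_{k+1}\|^2$ satisfies

$$\|\hat v\|^2=\|v_k\|^2+\frac{\omega(2-\omega)+O(e_k)}{\|g_{k+1}\|^2},\qquad x_{k+1}^T\hat v=x_k^Tv_k+t_k\|v_k\|^2-\frac{2\omega f_{k+1}(1+O(\eta_k))}{\|g_{k+1}\|^2} .$$

By (3.5) and (3.6), the leading terms of $F(x_{k+1},\hat v)-F_k$ cancel, and this difference is $O(e_k+\eta_k)$. Replacing $\hat v$ by $v_{k+1}=\hat v+u_k$ changes $F$ by $O(e_kq_k^2)$. Moreover $f_k\|v_k\|^2\asymp q_k^2$ and $|x_k^Tv_k|\le Cq_k$, so $F_k+C_0\asymp q_k^2$ for a suitable constant $C_0$. Therefore

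$$F_{k+1}+C_0\le(1+Ce_k)(F_k+C_0)+C\eta_k ,$$

and the summability of $e_k$ gives

$$q_k^2\le C\Big(1+\sum_{j<k}\eta_j\Big) . \tag{3.7}$$

Since $\eta_k\to0$, we have $q_k^2=o(k)$. By (3.6), $f_k$ then tends to zero faster than every power of $1/k$. Hence $\sum\eta_k<\infty$, and (3.7) shows that $q_k$ is bounded.

We next consider the eigenvalues. The matrices $S_k$, and the matrices $K_k$ of (2.4), are now bounded. The relation $K_k^TA_kK_k=A_k$ gives $K_k^TAK_k=A+O(\eta_k)$. The calculation (2.5) gives $K_kS_kH_{k+1}=S_{k+1}+O(e_k)$. Thus

$$B_{k+1}=H_{k+1}B_kH_{k+1}+O(e_k+\eta_k) . \tag{3.8}$$

By Weyl's inequality, the ordered eigenvalues of $B_k$ have summable increments, so they converge. The limits are positive because $\det B_k=(1-2/\omega)^2\det A$.

It remains to prove (3.4). The normalized pairs $(g_k/\|g_k\|,\ \|g_k\|v_k)$ are bounded. Take any subsequence along which they converge to a pair $(\bar g_1,\bar v_1)$. Let $\bar g_j,\bar v_j,\bar f_j$ be generated from this pair by the quadratic iteration (2.2). The set (2.6) for that iteration is $E$, whichever subsequence was chosen.

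Along the subsequence, $g_{k+1}/\|g_k\|\to\bar g_2$. If $\bar g_2\ne0$, then also $\|g_k\|v_{k+1}\to\bar v_2$, and the argument can be repeated. Since $f_k=\frac12g_k^TA^{-1}g_k(1+o(1))$, we obtain

$$f_{k+N}/f_k\to\bar f_{N+1}/\bar f_1 \tag{3.9}$$

for every fixed $N$. If the quadratic iteration terminates within $N$ steps, (3.9) holds with limit zero, because $f_k$ decreases.

If $E$ is empty, Theorem 2.2(i) shows that $f_{k+n}/f_k\to0$ along the whole sequence, so (3.4) holds. Otherwise, Theorem 2.2(ii) shows that for every $N$ and all sufficiently large $k$,

$$\left|\log(f_{k+N}/f_k)-2N\log r(E)\right|\le C_E+1 . \tag{3.10}$$

Hence every limit point of $(\log f_k)/(2k)$ is within $(C_E+1)/(2N)$ of $\log r(E)$. As $N$ is arbitrary, (3.4) follows. QED

We now verify the hypothesis of Theorem 3.1 for the methods of Section 1.

**Theorem 3.2** *Assume (3.1), and let $\{x_k\}$ be an infinite sequence, generated along descent directions, that converges to $x^*$. The conclusions of Theorem 3.1 hold in each of the following cases:*

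*(i) DY is used and $\sum|\varepsilon_k-(1-\omega)|<\infty$ for some $\omega\in(0,2)$;*

*(ii) FR is used and $\sum|\varepsilon_k|<\infty$;*

*(iii) the plane method is used;*

*(iv) PRP, HS, or SY with $\rho_k=O(\|g_{k+1}\|^2)$ is used, $\sum|\varepsilon_k|<\infty$, and*

$$\liminf_{k\to\infty}\|g_{k+1}\|/\|g_k\|>0 . \tag{3.11}$$

*In cases (ii)-(iv), $\omega=1$. In cases (iii) and (iv), $r(E)\le r_*$.*

**Proof** We have $y_k^Tv_k=1-\varepsilon_k$, so (3.5) and (3.6) hold for large $k$. In case (i),

$$v_{k+1}=v_k-(1-\varepsilon_k)g_{k+1}/\|g_{k+1}\|^2 ,$$

and $\sum e_k<\infty$ is immediate.

In the other cases take $\omega=1$. Let $b_k$ be the number such that $d_{k+1}$ is a positive multiple of $b_kv_k-g_{k+1}/\|g_{k+1}\|^2$. Then

$$v_{k+1}=\frac{b_kv_k-g_{k+1}/\|g_{k+1}\|^2}{1+\varepsilon_kb_k} . \tag{3.12}$$

If $|\varepsilon_k|$ and $|b_k-1|$ are summable, then so is $e_k$, by (3.5). For FR we have $b_{k+1}=1+\varepsilon_kb_k$. Thus $b_k$ is bounded and $b_{k+1}-1=O(|\varepsilon_k|)$, which proves case (ii).

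In case (iii), each step near $x^*$ reduces $f$ at least as much as a short gradient step. Hence $f_k$ decreases geometrically and $\sum\eta_k<\infty$. We also have $\varepsilon_k=0$ and $g_{k+1}^Tg_k=0$. The vector $\hat v=v_k-g_{k+1}/\|g_{k+1}\|^2$ therefore satisfies $v_k^TA_k\hat v=0$. Both $g_{k+1}$ and $g_{k+2}$ are orthogonal to $v_k$, so $v_k^TA_{k+1}v_{k+1}=0$. Since $v_{k+1}=\hat v+(b_k-1)v_k$, it follows that

$$(b_k-1)\,v_k^TA_{k+1}v_k=v_k^T(A_k-A_{k+1})\hat v .$$

Thus $\|u_k\|\le C(\eta_k+\eta_{k+1})\|\hat v\|$, which gives

$$e_k\le C(\eta_k+\eta_{k+1}) . \tag{3.13}$$

This is summable.

In case (iv), put $h_k=g_{k+1}^Ty_k/\|g_{k+1}\|^2$. By (3.5) and (3.11), both $h_k$ and $t_k/\|g_{k+1}\|^2$ are bounded. For PRP, HS and SY respectively, direct substitution gives

$$b_k=(1+\varepsilon_{k-1}b_{k-1})h_k,\qquad b_k=\frac{h_k}{1-\varepsilon_k},\qquad b_k=\frac{h_k+\varepsilon_k\rho_kt_k/\|g_{k+1}\|^4}{1-\varepsilon_k+\varepsilon_kh_k} .$$

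The collinear case, which is treated separately in [19], cannot occur for large $k$, because it implies $|\varepsilon_k|\ge\|g_{k+1}\|/\|g_k\|$. For each of the three methods, $b_k$ is bounded and $b_k=h_k+O(\bar\varepsilon_k)$, where $\bar\varepsilon_k=|\varepsilon_k|+|\varepsilon_{k-1}|$. From (3.12) we get

$$y_k^Tv_{k+1}=O(\bar\varepsilon_k),\qquad q_{k+1}\le C(1+\|y_k\|\,\|v_k\|+\bar\varepsilon_kq_k) . \tag{3.14}$$

Hence $q_k$ is bounded. Consequently $t_k\asymp\|g_k\|^2$, and (3.6) gives $\sum\eta_k<\infty$. Now $g_{k+1}^Tv_k=-\varepsilon_k$, and

$$g_{k+1}^Tv_{k-1}=-\varepsilon_{k-1}+\frac{t_k}{t_{k-1}}y_{k-1}^Tv_k+t_kv_k^T(A_k-A_{k-1})v_{k-1} .$$

Both quantities are absolutely summable. By (3.12), $g_k/\|g_k\|^2$ is a combination of $v_{k-1}$ and $v_k$ with bounded coefficients. In view of (3.11), $1-h_k=g_{k+1}^Tg_k/\|g_{k+1}\|^2$ is therefore absolutely summable. So is $b_k-1$, which proves case (iv).

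Finally, $g_{k+1}^Tg_k/\|g_k\|^2\to0$ in cases (iii) and (iv). The limit iterations in the proof of Theorem 3.1 then satisfy $\bar g_2^T\bar g_1=0$, and Theorem 2.4 gives $r(E)\le r_*$. QED

The bound on $\rho_k$ in (iv) holds near $x^*$ for the choices (2.18), (2.20) and (4.2) of [19].

## 4. Local Comparison and Discussion

With exact searches and $d_1=-g_1$, all the methods coincide on quadratic functions. One might therefore expect them to behave alike when they are started close to the solution of a smooth problem. The next two theorems show that they do not.

**Theorem 4.1** *Let $f$ be convex and satisfy (3.1), and let $A$ have $m$ distinct eigenvalues. Apply FR with exact line searches, or the plane method, with $d_1=-g_1$ and without restarts. There is a constant $C$ such that, for all $x_1$ sufficiently close to $x^*$, the method either terminates or has a convergence factor*

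$$r\le C\|x_1-x^*\|^{1/m} . \tag{4.1}$$

**Proof** Let $\delta=\|x_1-x^*\|$. By convexity, the iterates stay within a distance $O(\delta)$ of $x^*$. Thus (3.5) and (3.6) hold from $k=1$ on, with constants independent of $x_1$. Also $q_1=1$.

For FR we have $e_k=0$, so (3.7) holds with a constant independent of $x_1$. As long as $\sum_{j<k}\eta_j\le1$, it bounds $q_k$. Then (3.6) gives a geometric decrease of $f$, and hence $\sum_{j\le k}\eta_j\le C\delta$. For small $\delta$, induction shows that this holds for every $k$.

For the plane method, the geometric decrease gives $\sum\eta_k\le C\delta$ directly. Then $\sum e_k\le C\delta$ by (3.13), and (3.7) again bounds $q_k$.

In both cases $x_k\to x^*$, unless the method terminates. The matrix $S_1$ is orthogonal, so $B_1$ has the eigenvalues of $A$. By (3.8), the limiting eigenvalues differ from them by $O(\delta)$. Theorem 3.1 and Corollary 2.3(ii) give (4.1). QED

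**Theorem 4.2** *For any $0<\mu<L$, there are a uniformly convex $C^\infty$ function on $\Re^4$, with minimizer $0$ and $\nabla^2f(0)=\mathrm{diag}(\mu,\mu,L,L)$, and a vector $p_1$ with the following property. Apply PRP, HS or SY with exact line searches, $x_1=\delta p_1$ and $d_1=-g_1$. For all small $\delta>0$ the convergence factor exists, and it tends to $r_*$ as $\delta\to0$.*

**Proof** The three methods generate the same points. Denote the sequences (2.20) by $\hat g_k=A\hat x_k$ and $\hat d_k$. We arrange that the first two steps almost find the solution, and that the remaining error starts this slow iteration.

The plane $P=\mathrm{span}\{\hat d_1,A\hat d_1\}$ is invariant under $A$, and $\hat d_1$ is not an eigenvector. Choose $p_1\in P\setminus\{0\}$ with $Ap_1$ orthogonal to $A\hat d_1$. For the function $\frac12x^TAx$, the exact steepest descent step from $p_1$ leads to a point $p_2\in P$ with $Ap_2$ orthogonal to $Ap_1$. Since $p_1$ is not an eigenvector, $p_2$ is a nonzero multiple of $\hat d_1$ and is independent of $p_1$. The next conjugate gradient direction is

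$$\bar d=-Ap_2-\frac{\|Ap_2\|^2}{\|Ap_1\|^2}Ap_1 ,$$

and $p_2+\bar\alpha\bar d=0$ for some $\bar\alpha>0$.

For $w$ orthogonal to $Ap_1$, define

$$Jw=-w-\frac{2w^TAp_2}{\|Ap_1\|^2}Ap_1 .$$

If $Jw=\lambda\bar d$, then the components orthogonal to $Ap_1$ give $w=\lambda Ap_2$, and the remaining component gives $\lambda=0$. Thus the range of $J$ is a complement of the line spanned by $\bar d$. We can therefore choose $w$ such that $\bar\alpha Jw-\hat x_2$ is parallel to $\hat d_1$.

Take a vector $\ell$ with $\ell^Tp_1=0$ and $\ell^Tp_2=1$, and put $a=w-\frac23(w^Tp_2)\ell$. The gradient of the cubic $(\ell^Tx)^2a^Tx$ is $0$ at $p_1$ and $w$ at $p_2$. Let

$$f(x)=\tfrac12x^TAx+(\ell^Tx)^2\,a^Tx \tag{4.2}$$

near the origin. Multiplying the cubic by a smooth cutoff of sufficiently small radius makes $f$ uniformly convex on $\Re^4$.

For small $\delta$ we have $g_1=\delta Ap_1$, $x_2=\delta p_2$ and $g_2=\delta Ap_2+\delta^2w$. It follows that

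$$d_2=\delta\bar d+\delta^2Jw+O(\delta^3),\qquad x_2+\bar\alpha d_2=\delta^2\bar\alpha Jw+O(\delta^3) .$$

Because $\hat x_2^TA\hat d_1=0$, the second line search gives $x_3=\delta^2(\hat x_2+O(\delta))$. Therefore

$$d_3=-g_3+\frac{g_3^TA_2d_2}{d_2^TA_2d_2}\,d_2=\delta^2(\hat d_2+O(\delta)) . \tag{4.3}$$

Let $\hat B$ and $\hat E$ be the matrix (2.3) and the set (2.6) for the iteration (2.20). By (4.3), the eigenvalues of $B_3$ are within $O(\delta)$ of those of $\hat B$.

We show that this remains true for all $k\ge3$. With exact searches, the HS formula gives $v_k^TA_{k-1}v_{k-1}=0$ and $q_k\le C$. Hence $\sum\eta_k=O(\delta)$, by (3.6). The vector $v_k+g_k/\|g_k\|^2$ is parallel to $v_{k-1}$, so

$$\frac{g_{k+1}^Tg_k}{\|g_k\|^2}=t_kv_k^T(A_k-A_{k-1})\Big(v_k+\frac{g_k}{\|g_k\|^2}\Big)=O(\eta_{k-1}+\eta_k) .$$

Since $u_k=-(g_{k+1}^Tg_k/\|g_{k+1}\|^2)v_k$, we obtain

$$e_k\le C(\eta_{k-1}+\eta_k)\,\|g_k\|/\|g_{k+1}\| . \tag{4.4}$$

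The normalized pairs whose matrix (2.3) has the eigenvalues of $\hat B$ form a compact set. By Theorem 2.2(i), none of them leads to termination. Hence there is $c>0$ such that, for small $\delta$, we have $\|g_{k+1}\|\ge c\|g_k\|$ whenever the eigenvalues of $B_k$ are within $c$ of those of $\hat B$. By (3.8), (4.4) and induction, they stay within $O(\delta)$ of those of $\hat B$ for all $k\ge3$, and $\sum_{k\ge3}e_k=O(\delta)$. Theorem 3.1 now shows that the convergence factor $r$ exists.

The argument for (3.9) applies equally along any sequences $\delta_j\to0$ and $k_j\ge3$, and every limit iteration has the set $\hat E$. Thus, for each $N$ and all sufficiently small $\delta$, (3.10) holds with $E=\hat E$ for all $k\ge3$. Since $r(\hat E)=r_*$, we get

$$|\log r-\log r_*|\le(C_{\hat E}+1)/(2N).$$

As $N$ is arbitrary, the theorem follows. QED

The difference between the two theorems arises at a step that almost finds the solution. If $\|g_{k+1}\|$ is much smaller than $\|g_k\|$, the FR parameter is of second order in their ratio, and the method restarts itself. The PRP parameter is only of first order unless $g_{k+1}^Tg_k$ vanishes, so the old direction can spoil the new one. This is the counterpart of Powell's argument [17] in favour of PRP, which concerns a step that makes little progress.

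Exact minimization on the subspace keeps $g_{k+1}^Tg_k=0$. It has both the bound $r\le r_*$, which FR lacks, and the local property (4.1), which PRP lacks. In this sense the preference of [19] for subspace minimization over conjugacy is justified. Theorem 4.2 shows, however, that minimizing a model and then searching along one line does not retain (4.1).

Our results have three limitations. First, the constant $C_E$ in (2.9) depends on $n$ and on $E$, so for a large problem the factor $r(E)$ may become visible only after many iterations. Second, for a nonquadratic function the set $E$ is defined by a limit, although (3.8) bounds the distance to this limit. Third, the line search errors must be summable, or, for DY, differ from a constant by a summable sequence. We prove nothing for general Wolfe line searches, under which the eigenvalues of $B_k$ may keep moving. We also do not know whether (3.11) can be omitted, or whether minimization on the three-dimensional subspaces of [19] has an invariant like that of Lemma 2.1.

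## References

[1] Y. Bello-Cruz, "The method of ellipcenters for strongly convex functions", arXiv:2604.21132, 2026.

[2] A.I. Cohen, "Rate of convergence of several conjugate gradient algorithms", *SIAM J. Numer. Anal.* 9 (1972) 248-259.

[3] H. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method", *IBM J. Res. Develop.* 16 (1972) 431-433.

[4] Y.H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property", *SIAM J. Optim.* 10 (1999) 177-182.

[5] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses", arXiv:2301.01530, 2023.

[6] T.A. Driscoll, K.-C. Toh and L.N. Trefethen, "From potential theory to matrix iterations in six steps", *SIAM Review* 40 (1998) 547-578.

[7] R. Fletcher and C.M. Reeves, "Function minimization by conjugate gradients", *Computer Journal* 7 (1964) 149-154.

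[8] A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences", *Linear Algebra Appl.* 113 (1989) 7-63.

[9] M.R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems", *J. Res. Nat. Bur. Standards* 49 (1952) 409-436.

[10] I. Kuruzov, I. Dorofeev and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter", arXiv:2611.00727, 2026.

[11] A. Miele and J.W. Cantrell, "Study on a memory gradient method for the minimization of functions", *J. Optim. Theory Appl.* 3 (1969) 459-470.

[12] J. Moser, "Geometry of quadrics and spectral theory", in: *The Chern Symposium 1979* (Springer, New York, 1980) pp. 147-188.

[13] J. Moser and A.P. Veselov, "Discrete versions of some classical integrable systems and factorization of matrix polynomials", *Comm. Math. Phys.* 139 (1991) 217-243.

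[14] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées", *Rev. Fr. Inform. Rech. Opér.* 16 (1969) 35-43.

[15] B.T. Polyak, "The conjugate gradient method in extremal problems", *USSR Comp. Math. and Math. Phys.* 9 (1969) 94-112.

[16] M.J.D. Powell, "Some convergence properties of the conjugate gradient method", *Mathematical Programming* 11 (1976) 42-49.

[17] M.J.D. Powell, "Restart procedures for the conjugate gradient method", *Mathematical Programming* 12 (1977) 241-254.

[18] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, Cambridge, 1995).

[19] J. Stoer and Y. Yuan, "A subspace study on conjugate gradient algorithms", *Z. Angew. Math. Mech.* 75 (1995) 69-77.

[20] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices* (American Mathematical Society, Providence, 2000).

[21] H. Widom, "Extremal polynomials associated with a system of curves in the complex plane", *Advances in Math.* 3 (1969) 127-232.

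[22] Y. Yuan, "Analysis on the conjugate gradient method", *Optimization Methods and Software* 2 (1993) 19-29.
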